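# An Adaptive Empirical Bayesian Sampler Can Follow Any Dynamics Unless It Averages Log-Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

The SGLD-SA algorithm samples weights under a spike-and-slab prior while it averages their inclusion probabilities by stochastic approximation (SA). We ask whether this averaging optimizes anything, and show that in general it does not. In linear regression, where every sampled distribution is strongly log-concave, a suitable choice of data makes the algorithm follow any prescribed flow on a compact manifold, up to a time scale and an arbitrarily small $C^1$ error. Stable cycles and chaotic attractors occur on open sets of data, for all prior scales and temperatures. On another open set of data there is no stable equilibrium at all. We also identify the cause. Within a natural class of averaging rules, and with known noise level, averaging the log-odds approaches equilibrium for all data, while every other rule realizes arbitrary dynamics.

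## 1 Introduction

Spike-and-slab priors give a probabilistic approach to sparsity, and EM variable selection (Ročková and George, 2014) makes them cheap to optimize. Deng, Zhang, Liang and Lin (2019) combined its updates with stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011). Their algorithm, SGLD-SA, smooths the EM updates over the Langevin samples and feeds the result back into the prior. They proved convergence of the latent variables $\theta$ under several assumptions, one of which is that the mean field $h$ satisfies

$$\langle\theta-\theta^*,h(\theta)\rangle\le-c\|\theta-\theta^*\|^2 .\tag{1}$$

Wang, Deng and Lin (2020) extended this conditional analysis to preconditioned samplers.

For related algorithms, condition (1) can be replaced by an objective function. Stochastic approximation EM has the likelihood as a Lyapunov function (Delyon et al., 1999), and this controls it even under biased Langevin sampling (Gruffaz et al., 2024). The adaptive Langevin diffusions of Fan et al. (2025) fit their prior by marginal likelihood. SGLD-SA is derived from an EM lower bound, so one expects a similar guarantee, perhaps with several local optima.

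The closest negative results concern self-interacting diffusions. Symmetric interactions lead to critical points of a free energy (Benaïm and Raimond, 2005), while particular asymmetric interactions produce periodic limit sets (Benaïm et al., 2002; Kurtzmann, 2007). Mean-field Langevin dynamics can also oscillate in games (Mourrat and Pillaud-Vivien, 2026). In those examples the interaction is chosen to create rotation. In SGLD-SA the prior and the update are prescribed, and the data enter only through a least-squares loss. Arbitrary dynamics are known for competing species (Smale, 1976), parabolic equations (Poláčik, 1995) and learning in games (Andrade et al., 2021). From this literature we borrow the strategy of placing the target flow on a slow invariant manifold.

To our knowledge, it has not been asked which long-run behaviors SGLD-SA can have, or whether the scale on which it averages matters. This paper has four contributions:

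- We show that SGLD-SA approximately realizes every smooth flow on a compact manifold, with all of its latent variables updated.
- We construct regression problems whose only equilibrium is unstable, so that even a local version of (1) fails.
- We prove that the actual iterates follow the realized flows, allowing for minibatches, discretization and the nonsmooth Laplace spike.
- We classify the averaging rules. With known noise level, the log-odds is the only scale on which the algorithm always approaches equilibrium.

## 2 Stochastic Gradient MCMC with Adaptive Penalties

We consider linear regression with data $(X,y)$, where $X\in\mathbb R^{N\times p}$ has full column rank and rows $X_i$. The noise variance is $\sigma^2$. Under the spike-and-slab Gaussian-Laplace (SSGL) prior, each weight is $\mathcal N(0,\sigma^2v_1)$ with probability $\delta$, and otherwise Laplace with scale $\sigma v_0$. The hyperpriors are $\delta\sim\mathrm{Beta}(a,b)$ and $\sigma^2\sim IG(\nu/2,\nu\lambda/2)$. The constants $v_0,v_1,\nu,\lambda>0$, $a,b\ge1$ and the inverse temperature $\tau>0$ are arbitrary and fixed.

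We write the adaptive penalties of Deng et al. as $\kappa_{j0}=(1-r_j)/v_0$ and $\kappa_{j1}=r_j/v_1$, a form that their updates preserve. Given the latent state $\theta$, the sampler targets $\pi_\theta\propto e^{-\tau U_\theta}$, where

$$U_\theta(\beta)=\frac{\|y-X\beta\|^2}{2\sigma^2}+\sum_{j=1}^p\left(\frac{(1-r_j)|\beta_j|}{\sigma v_0}+\frac{r_j\beta_j^2}{2\sigma^2v_1}\right).$$

This potential is strongly convex. Its unbiased gradient estimate from a uniformly sampled minibatch $\mathcal B$ is denoted by $\nabla\tilde U_\theta$, with the convention $\operatorname{sign}(0)=0$. The minibatch size is arbitrary.

## 3 Learning the Prior via Stochastic Approximation

### 3.1 The latent updates

Let $S(t)=1/(1+e^{-t})$. A weight with value $x$ has conditional inclusion probability $S(\ell(x;\sigma,\delta))$, where

$$\ell(x;\sigma,\delta)=\operatorname{logit}\delta+\log\frac{2v_0}{\sqrt{2\pi v_1}}+\frac{|x|}{\sigma v_0}-\frac{x^2}{2\sigma^2v_1}.$$

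Given inclusion probabilities $\rho$, the target for $\delta$ is

$$\tilde\delta(\rho)=\frac{\sum_j\rho_j+a-1}{a+b+p-2}.$$

The target $\tilde\sigma$ is the positive root of $R_a\sigma^2=R_b\sigma+R_c$, where

$$R_a=N+p+\nu,\qquad R_b=\sum_j\frac{(1-r_j)|\beta_j|}{v_0},\qquad R_c=\frac N{|\mathcal B|}\sum_{i\in\mathcal B}(y_i-X_i\beta)^2+\sum_j\frac{r_j\beta_j^2}{v_1}+\nu\lambda .$$

### 3.2 The averaging scale

An *averaging scale* is a real analytic function $\chi:\mathbb R\to\mathbb R$ with $\chi'>0$ whose derivatives of each positive order are bounded. We keep a running average $w_j$ of $\chi(\ell(\beta_j))$ and set $\rho_j=\varrho(w_j)$, where $\varrho=S\circ\chi^{-1}$.

The choice $\chi=S$ gives $w=\rho$ and is SGLD-SA without pruning. The choice $\chi=\log S$ takes geometric means of the probabilities. An affine $\chi$ averages the log-odds.

> **Algorithm 1** (SGLD-SA on the scale $\chi$). The state is $\theta=(w,r,\delta,\sigma)$. For $k=k_0,k_0+1,\dots$, draw $\mathcal B_k$ and $Z_k\sim\mathcal N(0,I_p)$ independently.
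>
> **Sampling:** $\beta_{k+1}=\beta_k-\epsilon_k\nabla\tilde U_{\theta_k}(\beta_k)+\sqrt{2\epsilon_k/\tau}\,Z_k$.
>
> **SA:** $\theta_{k+1}=(1-\omega_k)\theta_k+\omega_k\hat\theta(\theta_k,\beta_{k+1},\mathcal B_k)$, where
> $$\hat\theta(\theta,\beta,\mathcal B)=\Big(\big(\chi(\ell(\beta_j;\sigma,\delta))\big)_j,\ \rho,\ \tilde\delta(\rho),\ \tilde\sigma\Big).$$

Either of $\sigma$ and $\delta$ may instead be held fixed. We assume $\omega_k<1$ and

$$\epsilon_k\asymp k^{-\alpha_0},\qquad\omega_k\asymp k^{-\alpha},\qquad0<\alpha_0<\alpha\le1 .$$

The regression experiment of Deng et al. has $\alpha_0=1/3$ and $\alpha=0.7$. The mean field

$$h(\theta)=\mathbb E_{\beta\sim\pi_\theta,\,\mathcal B}\,\hat\theta(\theta,\beta,\mathcal B)-\theta$$

is smooth on the state space $\chi(\mathbb R)^p\times(0,1)^p\times(0,1)\times(0,\infty)$. We write $\mathbb E_\theta$ for expectation under $\pi_\theta$.

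## 4 Convergence Analysis

The key step is to compute the force that two correlated weights exert on the others once their inclusion probabilities have equilibrated. This force has nonzero curl unless $\chi$ is affine. Sums of such forces approximate every vector field, and a large group of further weights acts as a slow memory that integrates the force.

**Theorem 1 (Universality).** *Let $\chi$ be non-affine, for example $\chi=S$, and let each of $\sigma,\delta$ be learned or fixed. Let $f$ be a smooth vector field on a compact smooth manifold $\mathcal N\subset\mathbb R^d$ without boundary, and let $\eta>0$. There are $N$, $p$, $z^\circ\in\mathbb R^d$ and a nonempty open set of data $(X,y)$ with the following property. The mean field has an asymptotically stable invariant manifold $\mathcal M=\iota(\mathcal N)$, where $\iota$ is a $C^1$ embedding, and*

$$h\circ\iota=c\,D\iota\,\tilde f,\qquad\|\tilde f-f\|_{C^1}<\eta,\qquad\sup_{z\in\mathcal N}\mathbb E_{\iota(z)}\|\beta_{1:d}-z^\circ-z\|^2<\eta$$

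*for some $c>0$ and some $C^1$ vector field $\tilde f$ on $\mathcal N$.*

The last inequality says that the motion is visible in the regression weights themselves. The random iterates follow it.

**Corollary 1.** *For these data, $\mathcal M$ has a neighborhood $W$ with the following property. If $\theta_{k_0}\in W$ and $\|\beta_{k_0}\|\le R$, then with probability at least $1-C_R/k_0$ the iterates $\theta_k$ approach $\mathcal M$ and form an asymptotic pseudotrajectory of $\dot\theta=h(\theta)$. If $\sigma$ and $\delta$ are fixed, this event has positive probability from every initial state and for every $k_0$.*

An asymptotic pseudotrajectory is a path whose distance from a solution, over time windows of fixed length, tends to zero. Time is measured by $\sum\omega_k$.

One might still hope that a good initialization leads to a stable equilibrium elsewhere. Such an equilibrium need not exist.

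**Theorem 2 (No stable equilibrium).** *Let $\chi$ be non-affine, and let each of $\sigma,\delta$ be learned or fixed. Assume $a,b>1$ if $\delta$ is learned. There is a nonempty open set of data for which $h$ has exactly one zero, and $Dh$ has an eigenvalue with positive real part at that zero.*

By the center-stable manifold theorem, the solutions of $\dot\theta=h(\theta)$ that converge to this equilibrium start from a set of Lebesgue measure zero. Changing the averaging scale removes these phenomena.

**Theorem 3 (Log-odds averaging).** *Let $\chi$ be affine and $\sigma$ be fixed. Let $\delta$ be fixed, or learned with $a,b>1$. For all data and every initial state, the distance from $\theta_k$ to $\{h=0\}$ tends to zero almost surely. The zeros of $h$ correspond to the critical points of the free energy (9) in Appendix C.*

For $\tau=1$ and fixed $\delta$, this free energy is the usual variational objective (Neal and Hinton, 1998). Theorem 3 is thus in the spirit of stochastic approximation EM. The new point is that no other scale works.

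**Corollary 2.** *Under the conditions on $\sigma$ and $\delta$ in Theorem 3, the iterates approach $\{h=0\}$ almost surely, for all data and a suitable or arbitrary initial state alike, if $\chi$ is affine. If $\chi$ is not affine, there are open sets of data and initial states for which this fails once $k_0$ is large.*

The second statement follows from Corollary 1 with a field $f$ that has no zeros.

## 5 Examples

### 5.1 Stable cycles

Take $\mathcal N$ to be the unit circle, $f$ its unit tangent field and $\eta$ small. Then $\mathcal M$ is an attracting periodic orbit. On the event in Corollary 1, the limit set of $\theta_k$ is invariant, so it is the entire orbit. The mean of $(\beta_1,\beta_2)$ under $\pi_{\theta_k}$ goes around forever, and the sampled distribution has no limit.

### 5.2 Chaotic attractors

Take the suspension flow of a hyperbolic toral automorphism, embedded in $\mathbb R^7$. Anosov flows are structurally stable (Katok and Hasselblatt, 1995). For small $\eta$, the mean field therefore has a transitive attractor with dense periodic orbits and positive topological entropy.

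### 5.3 Two predictors

The source of the failure is already present when $p=2$. Fix $\sigma=\tau=1$ and $\delta$, and suppose that the least-squares estimate $x$ has covariance $s\Sigma$, with $\Sigma$ as in Appendix B.2. For small $s$ and $x$ in a compact subset of $(0,\infty)^2$, the equilibrium is unique, and its mean is $x+s\Sigma F^s(x)$ for a field $F^s$.

By Tweedie's formula, the posterior mean under any prior has this form with a gradient field in place of $F^s$. Lemma 2 shows that $F^s$ has nonzero curl. Hence the equilibrium mean of SGLD-SA, as a function of the data, is not the posterior mean under any prior.

## 6 Conclusion

Averaging inclusion probabilities makes SGLD-SA capable of arbitrary dynamics, even with strongly log-concave targets. This is consistent with the conditional theorem of Deng et al., and it shows that their stability assumption cannot be dropped or replaced by a general descent property. Averaging the log-odds has the same cost and restores descent.

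The negative results are worst-case statements. The constructed designs are large and ill-conditioned, and we do not claim that cycling is common in practice. Theorem 2 concerns the mean field; we do not prove that the iterates avoid its equilibrium almost surely. Theorem 3 does not cover a learned $\sigma$.

# Supplementary Material

We recall standard tools in §A, construct the mean fields of Theorems 1 and 2 in §B, and treat the random iterates in §C.

## A Invariant Manifolds and Stochastic Approximation

Let $\mathcal M$ be a compact invariant $C^1$ manifold without boundary. We call it *normally attracting* if there are rates $\lambda_\perp>\lambda_\parallel\ge0$ such that the linearized flow is $O(e^{-\lambda_\perp t})$ on the quotient by $T\mathcal M$, and is $O(e^{\lambda_\parallel t})$ on $T\mathcal M$ in backward time. We use the following facts (Fenichel, 1971, 1979; Hirsch et al., 1977).

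**(F1)** A normally attracting manifold is asymptotically stable. Every sufficiently $C^1$-close vector field has a $C^1$-close normally attracting manifold with nearly the same rates.

**(F2)** Let smooth fields converge in $C^2$ to $(0,\mathsf G(u,v))$ near the graph of a smooth map $v(u)$ over a closed ball. Suppose that $\mathsf G=0$ and $\partial_v\mathsf G$ is Hurwitz on this graph. Then the fields are eventually tangent to graphs of $C^1$ maps that converge to $v(\cdot)$ in $C^1$. Along orbits in these graphs, the normal linearized flow decays at a rate bounded away from zero.

**(F3)** Let $\mathcal M$ be normally attracting within an invariant submanifold. If the linearized flow normal to that submanifold decays along $\mathcal M$ at a rate greater than $\lambda_\parallel$, then $\mathcal M$ is normally attracting in the whole space. This holds because the linearization is block triangular.

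Write the SA step as $\theta_{k+1}=\theta_k+\omega_k(h(\theta_k)+e_k)$, and put

$$\Delta_k=\max\Big\{\Big\|\sum_{i=k}^m\omega_ie_i\Big\|:\ \sum_{i=k}^m\omega_i\le1\Big\}.$$

**(F4)** (Benaïm, 1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4.) If $\theta_k$ stays in a compact set and $\Delta_k\to0$, then it is an asymptotic pseudotrajectory, and its limit set is compact and invariant. Suppose also that a continuous function decreases strictly along the nonconstant orbits in the limit set, and that its values at equilibria form a set with empty interior. Then the limit set consists of equilibria.

## B Construction of the Mean Fields

### B.1 The prior

Until §B.5 we fix $\sigma=1$ and $\delta=1/2$. Other fixed values only rescale the model and add a constant to $\ell$, and the arguments are unchanged. Define

$$g=S\circ\ell,\qquad G=\chi\circ\ell,\qquad\phi(x,r)=-\frac{(1-r)|x|}{v_0}-\frac{rx^2}{2v_1},\qquad\psi(x)=-\frac{|x|}{v_0}+\log(1+e^{\ell(x)}).$$

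For $x>0$ we have

$$\partial_x\phi=-1/v_0+r\ell',\qquad\psi'(x)=\partial_x\phi(x,g(x)),\qquad\psi''=g'\ell'-g/v_1 .$$

Let $\ell_+$ be the quadratic polynomial that equals $\ell$ on $(0,\infty)$. It is symmetric about $x_0=v_1/v_0$.

**Lemma 1.** *For every $k\ge2$, $\psi^{(k)}$ takes both signs on $(0,\infty)$. The function $\psi''$ attains a positive maximum at some $x_*>0$. Writing a subscript $*$ for evaluation at $x_*$, we have $\mu:=g'_*\ell'_*>0$. The function*

$$\zeta(z)=\psi'_*+\psi''_*z-\psi'(x_*+z)$$

*is nondecreasing, and $\zeta(z)\sim c_*z^{k_*}$ at zero for some $c_*>0$ and some odd $k_*\ge3$.*

*Proof.* The function $\Psi=\log(1+e^{\ell_+})$ is a nonzero analytic Schwartz function, symmetric about $x_0$. For $k\ge2$ we have $\psi^{(k)}=\Psi^{(k)}$ on $(0,\infty)$. Odd derivatives of $\Psi$ are antisymmetric about $x_0$, and even derivatives of order at least two integrate to zero over $(x_0,\infty)$. None vanishes on an interval, so all take both signs.

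By symmetry and decay, $\Psi''$ attains its maximum at some $x_*\ge x_0$, and $\mu>\psi''_*>0$. Since $\psi$ is even and $\psi'$ jumps downward at zero, $\zeta$ is nondecreasing. Near zero it is analytic and nonconstant, with $\zeta(0)=\zeta'(0)=0$. This gives the expansion. ∎

### B.2 The force of a correlated pair

Let $\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. For $s>0$, $x\in\mathbb R^2$ and $r\in[0,1]^2$, put

$$V^s(x,r)=\frac1\tau\log\int_{\mathbb R^2}\exp\Big\{\tau\Big[-\frac{(\xi-x)^\top\Sigma^{-1}(\xi-x)}{2s}+\sum_j\phi(\xi_j,r_j)\Big]\Big\}\,d\xi .$$

Let $\mathbb E_{x,r}$ denote expectation under the normalized integrand. As a function of $x$, $V^s$ is smooth and concave with bounded Hessian, since it is the logarithm of a Gaussian convolution of a log-concave function. The latent variables of the pair obey

$$\dot w_j=\mathbb E_{x,r}G(\xi_j)-w_j,\qquad\dot r_j=\varrho(w_j)-r_j .\tag{2}$$

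**Lemma 2 (Curl).** *For each $L>1$ there is $s(L)>0$ such that the following holds for $s<s(L)$ and $x\in[1/L,L]^2$. System (2) has a unique equilibrium, which is smooth in $x$ and has a Hurwitz Jacobian. Let $F^s(x)$ be $\nabla_xV^s(x,r)$ evaluated at this equilibrium. As $s\to0$, we have $F^s\to(\psi'(x_1),\psi'(x_2))$ in $C^1$, and*

$$\frac{\partial_1F^s_2-\partial_2F^s_1}{s^2}\to\frac{\Omega(x)}{2\tau v_1},\qquad\Omega(x)=g'(x_1)g'(x_2)\big(q(x_1)-q(x_2)\big),\qquad q=(\ell')^2\,\frac{\chi''(\ell)}{\chi'(\ell)} .\tag{3}$$

*If $\chi$ is not affine, then $\Omega$ is not a polynomial on $(0,\infty)^2$.*

*Proof.* Replacing $|\xi_j|$ by $\xi_j$ changes the integrands only outside the positive quadrant. This causes errors $O(e^{-c/s})$, and the same holds for all derivatives in $(x,r)$, because differentiation only introduces factors polynomial in $\xi$ and $1/s$. We write $\simeq$ for equality up to such errors.

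After the replacement, the law of $\xi$ is $\mathcal N(m,\Gamma/\tau)$, where

$$\Gamma=\big(s^{-1}\Sigma^{-1}+\operatorname{diag}(r)/v_1\big)^{-1},\qquad m=x+s\Sigma F,\qquad F_j=-1/v_0+r_j\ell'(m_j),$$

and $\nabla_xV^s\simeq F$. Define $R(m,v)=\varrho\big(\mathbb E\chi(\ell_+(m+\sqrt vZ))\big)$ for standard normal $Z$. By the heat equation, $R$ is smooth up to $v=0$, and for $m>0$,

$$R(m,0)=g(m),\qquad\ell'(m)\,\partial_vR(m,0)=\tfrac12g'(m)\big(q(m)-1/v_1\big).\tag{4}$$

The equilibrium condition is $r_j=\varrho(\mathbb E_{x,r}G(\xi_j))\simeq R(m_j,\Gamma_{jj}/\tau)$. Its right side has $r$-derivative $O(s)$, so it is a contraction of $[0,1]^2$. The fixed point is smooth and tends to $(g(x_1),g(x_2))$ in $C^1$. This gives the limit of $F^s$. The Jacobian of (2) is $\begin{pmatrix}-I&O(s)\\O(1)&-I\end{pmatrix}$, which is Hurwitz for small $s$.

Now regard all quantities as functions of $x$ at equilibrium. Since $\Sigma$ is symmetric,

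$$\sum_jdF_j\wedge dx_j=\sum_jdF_j\wedge dm_j=\sum_j\ell'(m_j)\,dr_j\wedge dm_j\simeq\frac1\tau\sum_j\ell'(m_j)\,\partial_vR\;d\Gamma_{jj}\wedge dm_j .$$

Moreover $d\Gamma_{jj}=-v_1^{-1}\sum_k\Gamma_{jk}^2\,dr_k$ and $\Gamma/s\to\Sigma$. Dividing by $s^2$ and using (4) proves (3).

Suppose that $\Omega$ is a polynomial. We have $g'(x_0)=q(x_0)=0$ and $g''(x_0)\ne0$. Hence $\partial_2\Omega(\cdot,x_0)$ is a nonzero multiple of $P:=g'q$, and $P$ is a polynomial. If $\chi$ is analytic and not affine, then $P\not\equiv0$. Fix $x_2$ with $P(x_2)\neq0$ in the identity

$$\Omega=P(x_1)g'(x_2)-g'(x_1)P(x_2).$$

It follows that $g'$ is a polynomial. This is impossible, because $g$ is bounded and nonconstant. ∎

### B.3 Pairs generate all vector fields

Let $K\subset\mathbb R^d$ be a closed ball centered at zero. For $A\in\mathbb R^{2\times d}$ and $\mathsf c\in\mathbb R^2$, call the field $A^\top F^s(Az+\mathsf c)$ *admissible* if $AK+\mathsf c\subset(1/L,L)^2$ and $s<s(L)$ for some $L$.

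The next proof adapts the Taylor argument of Leshno et al. (1993). Two further difficulties arise: the coefficients must be nonnegative, and the same matrix $A$ acts on the input and the output.

**Lemma 3 (Density).** *Let $\chi$ be non-affine. The convex cone generated by the admissible fields and the fields $Mz+c_0$ with $M$ symmetric is dense in $C^1(K;\mathbb R^d)$.*

*Proof.* By Hahn–Banach, it suffices to show that a continuous linear functional $\Lambda$ that is nonnegative on the cone must vanish. It vanishes on constant fields. Assume inductively that it vanishes on polynomial fields of degree less than $k$, where $k\ge1$.

*Gradients of degree $k$.* Fix $\mathsf a\in\mathbb R^d$ and $x>0$. Take $A$ with rows $t\mathsf a^\top$ and $0$, for small $t>0$, and let $s\to0$. This gives $\Lambda\big(\mathsf a\,\psi'(x+t\,\mathsf a\cdot z)\big)\ge0$. Divide by $t^k$ and let $t\to0$ to obtain

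$$\psi^{(k+1)}(x)\,\Lambda\big((\mathsf a\cdot z)^k\mathsf a\big)\ge0 .$$

By Lemma 1, the second factor is zero. Powers of linear forms span the homogeneous polynomials, so $\Lambda$ vanishes on all homogeneous gradient fields of degree $k$.

*One field with curl.* There are admissible $s$ and $\mathsf c$ such that the degree-$k$ Taylor term $P$ of $F^s$ at $\mathsf c$ has nonzero curl. Otherwise, on each square, $\operatorname{curl}F^s$ would be a polynomial of degree less than $k-1$ for all small $s$. The same would then hold for $\Omega$, contrary to Lemma 2.

Write $A^*P(z)=A^\top P(Az)$. Using $tA$ in place of $A$ and letting $t\to0$ gives $\Lambda(A^*P)\ge0$ for every $A$. For $O\in O(2)$ we have $\operatorname{curl}(O^*P)=\det(O)\,(\operatorname{curl}P)\circ O$. The Haar average of $O^*P$ therefore has zero curl and is a gradient. Thus the continuous nonnegative function $O\mapsto\Lambda((OA)^*P)$ has integral zero. In particular, $\Lambda(A^*P)=0$ for all $A$.

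*All fields of degree $k$.* Identify fields with one-forms. On homogeneous fields of degree $k$, the value of $\Lambda$ depends only on the exterior derivative. After a rotation, $dP=Q(x)\,dx_1\wedge dx_2$ with $Q(1,0)\ne0$. Take $A$ with rows $\mathsf a^\top$ and $t\mathsf b^\top$. As $t\to0$,

$$t^{-1}d(A^*P)\to Q(1,0)\,(\mathsf a\cdot z)^{k-1}\,d(\mathsf a\cdot z)\wedge d(\mathsf b\cdot z).$$

This is a nonzero multiple of the exterior derivative of the field $(\mathsf a\cdot z)^k\mathsf b$. Hence $\Lambda$ vanishes on these fields, which span all homogeneous fields of degree $k$.

The induction is complete. Polynomial fields are dense, so $\Lambda=0$. ∎

### B.4 An ideal regression problem

We specify a regression problem through its loss, meaning $\frac12\|y-X\beta\|^2$ up to a constant. Every quadratic function with positive definite Hessian is such a loss. Choose $z^\circ$ with $z^\circ+K\subset(0,\infty)^d$. The model has three kinds of weights.

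- **Visible weights.** These are $\beta_{1:d}=z^\circ+z$. They carry the loss $-\frac12z^\top Mz-c_0^\top z$.
- **Pairs.** For finitely many admissible triples $(A_i,\mathsf c_i,s_i)$, a pair $\xi_i$ carries the loss $(\xi_i-A_iz-\mathsf c_i)^\top\Sigma^{-1}(\xi_i-A_iz-\mathsf c_i)/(2s_i)$.
- **Tied weights.** A tied weight of slope $t$ on coordinate $j$ is constrained to equal $x_*+tz_j$. It carries the loss $\psi'_*tz_j+\frac12\psi''_*t^2z_j^2$.

On each coordinate we place $n^5$ *memory weights* of slope $n^{-2}$ and $I\ge0$ *guard weights* of slope $1$. If $I>0$, we require the radius of $K$ to be less than $x_*$.

The memory weights contribute $\frac12n\psi''_*\|z\|^2$ to the loss, so the loss is positive definite for large $n$. For now the ties are exact, and identical tied weights share their latent variables. The state dimension is then independent of $n$. Define the *total force*

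$$\mathsf F(u)=Mu+c_0+\sum_iA_i^\top F^{s_i}(A_iu+\mathsf c_i)+\big(\psi'(z_j^\circ+u_j)-I\zeta(u_j)\big)_j .$$

**Lemma 4 (Slow dynamics).** *There are affine coordinates $(\bar u,v)$ on the state space such that, for large $n$, the mean field is tangent to a graph over $\{\bar u\in K\}$. The normal decay rate is bounded below independently of $n$. On this graph, as $n\to\infty$,*

$$2n\mu\,\dot{\bar u}\to\mathsf F(\bar u)\ \text{ in }C^1(K),\qquad\mathbb E\|z-\bar u\|^2\to0\ \text{ uniformly}.$$

*Proof.* Write the latent variables of the memory weights on coordinate $j$ as

$$r=g_*+n^{-2}g_*'u_j,\qquad w=G_*+n^{-2}G_*'u_j'.$$

Both $g_*'$ and $G_*'$ are nonzero, since $\mu>0$. Let $\mathsf r$ collect the $r$-variables of all other weights. For $z_j>-n^2x_*$, these memory weights and their loss contribute

$$n\mu\big(u_jz_j-z_j^2/2\big)-\frac{g_*'u_jz_j^2}{2v_1n}+\text{const}$$

to $\tau^{-1}\log\pi_\theta$. For other $z_j$ they contribute less than this expression.

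After integrating out the pairs, let $\Xi(z,\mathsf r)$ be the sum of all other contributions. It consists of the terms $V^{s_i}$, the terms $\phi$ of the visible and guard weights, and the negatives of their losses. It does not depend on $n$, has at most quadratic growth, and is smooth near $K$. Near $K$ the density of $z$ is therefore proportional to

$$\exp\Big\{\tau\Big[-\frac{n\mu}2\|z-u\|^2+\Xi(z,\mathsf r)+O(1/n)\Big]\Big\}.$$

We apply Laplace's method, for $u$ in a small neighborhood of $K$ and all $\mathsf r$ in the closed cube. Insert a smooth cutoff that equals one on a larger neighborhood of $K$ and is supported where $\Xi$ is smooth. The discarded integrals and their derivatives in $(u,\mathsf r)$ are exponentially small. In the remaining integrals substitute $z=u+n^{-1/2}z'$. The integrands are smooth in $(n^{-1/2},u,\mathsf r)$ up to $n^{-1/2}=0$, and their derivatives are bounded by a polynomial times a Gaussian. Taylor expansion gives, in $C^2$ as functions of $(u,\mathsf r)$,

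$$\mathbb Ez=u+\frac{\nabla_z\Xi(u,\mathsf r)+o(1)}{n\mu}.\tag{5}$$

Likewise, the expectations in the other latent equations converge in $C^2$ to their values at $z=u$, and $\mathbb E\|z-u\|^2\to0$.

Since $\varrho\circ G=g$, the memory equations are

$$\dot u'=\mathbb Ez-u'+O(n^{-2}),\qquad\dot u=u'-u+O(n^{-2}),$$

again with errors in $C^2$. Put $\bar u=(u+u')/2$ and $\mathsf e=(u'-u)/2$. By (5),

$$2n\mu\,\dot{\bar u}=\nabla_z\Xi(\bar u-\mathsf e,\mathsf r)+o(1),\qquad\dot{\mathsf e}=-2\mathsf e+o(1).\tag{6}$$

Let $v$ consist of $\mathsf e$ and the latent variables of the non-memory weights. In the limit, each pair obeys (2) with $x=A_iu+\mathsf c_i$. Each visible or guard weight, with value $x$ at $z=u$, obeys $\dot w=G(x)-w$ and $\dot r=\varrho(w)-r$.

By Lemma 2, for each $\bar u$ this limiting system in $v$ has a unique equilibrium, and its Jacobian is Hurwitz. At that equilibrium, $\mathsf e=0$ and $\nabla_z\Xi=\mathsf F(\bar u)$. Fact (F2) and (6) prove the lemma. ∎

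### B.5 Proof of Theorem 1

Take $K$ to contain $\mathcal N$ in its interior, and let $\Pi$ be the nearest-point projection onto $\mathcal N$. Choose a smooth field $\bar f$ on $K$ that equals $f(\Pi z)-C(z-\Pi z)$ near $\mathcal N$. For large $C$, the manifold $\mathcal N$ is normally attracting for $\bar f$.

By Lemma 3, approximate $\bar f$ by an element of the cone with rational coefficients on the admissible fields. Multiply by a large common multiple $n_0$ of the denominators, and realize the resulting integer coefficients by repeating pairs. With $I=0$, this makes

$$\|\mathsf F/n_0-\bar f\|_{C^1(K)}\ \text{ arbitrarily small},\tag{7}$$

since the visible weights contribute only $O(1/n_0)$.

By Lemma 4, (F1) and (F3), for large $n$ the ideal model has a normally attracting manifold $\mathcal M$ with $\lambda_\parallel=O(1/n)$. The smooth map $\Pi\circ\bar u$ restricts to a diffeomorphism $\mathcal M\to\mathcal N$. Its inverse $\iota$ satisfies the conclusions of the theorem with $c=n_0/(2n\mu)$.

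These conclusions persist under the perturbations in (F1). Indeed, $c\tilde f=\big(D(\Pi\circ\bar u)\,h\big)\circ\iota$ depends continuously, in $C^1$, on $h$ and $\iota$. We now remove the idealizations one at a time. Every normal decay rate introduced below is independent of $n$, so we first fix $n$ large enough for (F3) to apply in all steps.

**Step 1: learning $\delta$.** Skip this step if $\delta$ is fixed. The spike and the slab are different probability densities, so $\max\ell>0$ at $\delta=1/2$. Also $\ell(x)\to-\infty$ as $x\to\infty$. Choose $t_0>0$ and points $x_\pm$ with $\ell(x_\pm)=\pm t_0$.

Add $n_1$ weights constrained to equal $x_+$ and $n_1$ weights constrained to equal $x_-$, with shared latent variables in each group. Let $\delta$ evolve. As $n_1\to\infty$, the mean field converges locally in $C^1$ to one containing the autonomous subsystem

$$\dot w_\pm=\chi(\operatorname{logit}\delta\pm t_0)-w_\pm,\qquad\dot r_\pm=\varrho(w_\pm)-r_\pm,\qquad\dot\delta=\tfrac12\big(\varrho(w_+)+\varrho(w_-)\big)-\delta .$$

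This subsystem has an equilibrium with $\delta=1/2$. Its eigenvalues there are $-1$ and $-1\pm\sqrt{4S'(t_0)}$, all negative. Apply (F3) to the limit and then (F1), and fix a large $n_1$.

**Step 2: separate latent variables.** Give each constrained weight its own $(w,r)$. The subspace on which identical weights agree is invariant. The differences between two identical weights have linearized dynamics

$$\dot w_\Delta=-w_\Delta,\qquad\dot r_\Delta=\varrho'(w)w_\Delta-r_\Delta .$$

They decay at every rate below one, so (F3) applies.

**Step 3: finite precision.** Replace each constraint $\beta_j=l_j(z)$ by the loss $\frac{n_2}2(\beta_j-l_j(z))^2$. The total loss is now a positive definite quadratic function of all the weights, so it comes from actual data.

Substitute $\beta_j=l_j(z)+n_2^{-1/2}\xi'_j$. The unnormalized density becomes a fixed Gaussian times a prior factor that is at most one and converges pointwise as $n_2\to\infty$. Both $h$ and $Dh$ are formed from expectations of continuous functions of polynomial growth. Dominated convergence gives local $C^1$ convergence to the field of Step 2. Apply (F1).

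**Step 4: learning $\sigma$.** Skip this step if $\sigma$ is fixed. Append observations $(X_i,y_i)=(0,1)$, so that $N\to\infty$. This changes neither $\pi_\theta$ nor the other components of $h$. Write

$$\tilde\sigma=B_1+\sqrt{B_1^2+B_2},\qquad B_1=\frac{R_b}{2R_a},\qquad B_2=\frac{R_c}{R_a}.$$

Uniformly in the minibatch size,

$$B_1\le C\|\beta\|/N,\qquad\mathbb E_{\mathcal B}|B_2-1|\le C(1+\|\beta\|^2)/N,\qquad B_2\ge c/N .$$

Consequently

$$\mathbb E_{\mathcal B}|\tilde\sigma-1|\le\frac{C(1+\|\beta\|)}{\sqrt N},\qquad\|\partial_r\tilde\sigma\|\le\frac{C(1+\|\beta\|^2)}{\sqrt N}.\tag{8}$$

Differentiating $\pi_\theta$ produces covariances of $\tilde\sigma-1$ with functions of polynomial growth. Hence the $\sigma$-component of $h$ tends to $1-\sigma$ locally in $C^1$. Apply (F3) and (F1).

**Step 5: an open set of data.** For fixed $N$ and $p$, the field $h$ depends continuously on $(X,y)$ in the local $C^1$ topology. A last application of (F1) completes the proof. ∎

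**Remark.** The regression experiment of Deng et al. uses $a=1$ and $b=p$, so that $b$ grows in Step 1. Theorem 1 covers this choice whenever the slab density somewhere exceeds twice the spike density, as it does for their hyperparameters. Use a single group of weights at a point where the density ratio is $R>2$. The limiting subsystem has an equilibrium at $\delta=(R/2-1)/(R-1)$, with eigenvalues $-1$ and $-1\pm\sqrt{2/R}$. Build the ideal model at that value of $\delta$.

### B.6 Proof of Theorem 2

**The total force.** Take $d=2$. Let $K$ have a radius $3z_0<x_*$ so small that

$$\tfrac12c_*|z|^{k_*}\le|\zeta(z)|\le2c_*|z|^{k_*}\qquad\text{for }|z|\le3z_0 .$$

Applying $\zeta$ coordinatewise and comparing with the largest coordinate gives $u\cdot\zeta(u)\ge\frac18\|u\|\,\|\zeta(u)\|$ on $K$.

Let $\mathsf J$ be the rotation by a right angle, and let $\eta=1/100$. As in (7), choose a total force $\mathsf F_0$ without guards such that

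$$\|D\mathsf F_0/n_0-\mathsf J-\eta\,\mathrm{Id}\|\le\eta/2\quad\text{on }K .$$

Adjust $c_0$ so that $\mathsf F_0(0)=0$. Then $u\cdot\mathsf F_0(u)\le2\eta n_0\|u\|^2$ and $\|\mathsf F_0(u)\|\ge n_0\|u\|/2$.

Now add $I$ guards per coordinate. A zero $u$ of $\mathsf F=\mathsf F_0-I\zeta$ satisfies

$$2\eta n_0\|u\|^2\ge u\cdot\mathsf F_0(u)\ge\tfrac18\|u\|\,\|\mathsf F_0(u)\|\ge n_0\|u\|^2/16,$$

so $u=0$. The matrix $D\mathsf F(0)=D\mathsf F_0(0)$ has positive definite symmetric part. Thus, for every $I$, the origin is the only zero of $\mathsf F$ in $K$, and it is a nondegenerate source.

**No distant equilibria.** Consider any equilibrium of the ideal model, and put $\bar z=\mathbb Ez$. For large $n$, the law of $z$ is strongly log-concave with constant at least $cn$, uniformly in $I$ and in the latent state. Hence $\mathbb E\|z-\bar z\|^2\le C/n$.

A tied weight $x=x_*+tz_j$ has $r=\varrho(\mathbb EG(x))$. Its contribution to $\tau^{-1}\mathbb E\,\partial_{z_j}\log\pi_\theta$ is $-tB$, where

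$$B=\psi'_*+\psi''_*t\bar z_j+(1-r)\,\mathbb E\operatorname{sign}(x)/v_0+r\,\mathbb Ex/v_1 .$$

When $\operatorname{Var}x$ is small, we claim that

$$B=\zeta(t\bar z_j)+O(\operatorname{Var}x)\ \text{ if }|t\bar z_j|\le z_0,\qquad B\,t\bar z_j\ge c\,(t\bar z_j)^2\ \text{ if }|t\bar z_j|\ge z_0 .$$

The first estimate follows from Taylor's formula, the quadratic growth of $G$ and Chebyshev's inequality. For very large $|t\bar z_j|$, the second follows from $\psi''_*>0$. On the remaining compact range, every limit of $B$ as $\operatorname{Var}x\to0$ lies between the one-sided limits of $\zeta$. By Lemma 1, these are bounded away from zero and have the sign of $\bar z_j$.

The visible weights and the pairs contribute a force of size at most $C(1+\|z\|)$, with $C$ independent of $I$ and $n$. The expected score of $z$ is zero. Take its inner product with $\bar z$, and note that a memory weight has variance $O(n^{-5})$. If $\|\bar z\|_\infty\ge z_0$, we obtain

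$$cI\|\bar z\|_\infty^2\le C\big(1+\|\bar z\|+I/n\big)\|\bar z\| .$$

This is impossible once $I$ is large and $n\ge I$ is large. Fix such an $I$. Then $\|\bar z\|_\infty<z_0$, and the memory equations give $u,u'=\bar z+O(n^{-2})$.

All equilibria therefore lie in a fixed compact set on which the expansions of Lemma 4 hold. There the map $(2n\mu\,\dot{\bar u},\dot v)$ converges in $C^1$ to a map with exactly one zero. That zero is nondegenerate, because the fast block is Hurwitz and its Schur complement is $D\mathsf F(0)$. For large $n$, the ideal model thus has exactly one equilibrium, and it is nondegenerate. By Lemma 4, it is a source within the invariant graph, so it has an eigenvalue with positive real part.

**Removing the idealizations.** In Steps 1–5, the new variables add Hurwitz diagonal blocks to a triangular Jacobian. Uniqueness, nondegeneracy and instability therefore persist, provided that the new variables have a unique limiting equilibrium and that no equilibria escape from compact sets. It suffices to control $\delta$ and $\sigma$, because $w_j=\mathbb E_\theta\chi(\ell(\beta_j))$ is continuous in $(r,\delta,\sigma)$ and $r$ ranges over a closed cube.

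In Step 1, an equilibrium has $\rho_\pm=S(\operatorname{logit}\delta\pm t_0)$. With $R=e^{t_0}$,

$$\rho_++\rho_--2\delta=\frac{(R-1)^2\,\delta(1-\delta)(1-2\delta)}{(1-\delta+R\delta)\,(R(1-\delta)+\delta)} .$$

The equation for $\delta$ says that $n_1$ times this quantity lies between $-C(1-\delta)$ and $C\delta$. Thus $\delta=1/2+O(1/n_1)$.

In Step 2, identical weights have equal latent variables at every equilibrium. In Steps 3–5, $p$ is fixed, and $a,b>1$ confines $\delta$ to a compact interval.

For Step 4, the identity $\mathbb E_\theta\langle\beta,\nabla U_\theta\rangle=p/\tau$ gives $\mathbb E_\theta\|\beta\|^2\le C(1+\sigma^2)$ for all $\sigma>0$. By (8), an equilibrium satisfies $|\sigma-1|\le C(1+\sigma)/\sqrt N$, so $\sigma$ is close to one. In Step 5, a small perturbation of the data changes $\tilde\sigma$ by at most a small multiple of $1+\|\beta\|$. The bound on $\sigma$ therefore persists. ∎

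## C Convergence of the Iterates

### C.1 The averaged noise

The following estimate uses standard coupling and blocking arguments.

**Lemma 5.** *Modify Algorithm 1 by projecting $\sigma$ and $\delta$ onto fixed compact subintervals of their ranges, in which they start. Let $e_k=\hat\theta(\theta_k,\beta_{k+1},\mathcal B_k)-\theta_k-h(\theta_k)$. There is $c>0$ such that, if $\|\beta_{k_0}\|\le R$, then for every $q\ge2$ and $k\ge k_0$,*

$$\mathbb E\Delta_k^q\le C_{q,R}\,k^{-cq}.$$

*The constants do not depend on $k_0$. In particular, $\Delta_k\to0$ almost surely.*

*Proof.* Let $\mathcal F_i$ be the history up to $(\beta_i,\theta_i)$. The sampler and $e_i$ depend on $\theta_i$ only through $(r,\delta,\sigma)$, which lies in a compact set. Uniformly on that set, $\nabla U_\theta$ is strongly monotone and $\nabla\tilde U_\theta$ has linear growth. For each integer $q\ge1$, expanding one step gives

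$$\mathbb E\big[\|\beta_{i+1}\|^{2q}\mid\mathcal F_i\big]\le(1-c_q\epsilon_i+C_q\epsilon_i^2)\|\beta_i\|^{2q}+C_q\epsilon_i .$$

Since $\epsilon_i\to0$, it follows that $\mathbb E[\|\beta_i\|^{2q}\mid\mathcal F_l]\le C_q(1+\|\beta_l\|^{2q})$ for $i\ge l$. All moments of $e_i$ are therefore bounded.

The indices in the window defining $\Delta_k$ lie in $[k,Ck]$. Put

$$J=\lceil k^{(\alpha+\alpha_0)/2}\rceil,\qquad\vartheta=k^{-(\alpha-\alpha_0)/2}.$$

In this window, $J\omega_i\le C\vartheta$ and $J\epsilon_i\ge c/\vartheta$. Take $i\ge k+J$, set $l=i-J$, and condition on $\mathcal F_l$. Below, $P_l$ denotes a bound of the form $C(1+\|\beta_l\|)^C$.

Let $Y_t$ be the Langevin diffusion for $\pi_{\theta_l}$, started from an independent draw of $\pi_{\theta_l}$. Its drift has linear growth and is monotone. Girsanov's theorem and pathwise uniqueness give a strong solution, which is stationary. Drive it by the Brownian motion whose increments over consecutive intervals of lengths $\epsilon_l,\epsilon_{l+1},\dots$ supply the noise of the algorithm. Let $b_t$ be the Euler interpolation of the iterates with this Brownian motion. On the interval of step $j$,

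$$\frac d{dt}\mathbb E\|b_t-Y_t\|^2=-2\,\mathbb E\big\langle b_t-Y_t,\ \nabla\tilde U_{\theta_j}(\beta_j)-\nabla U_{\theta_l}(Y_t)\big\rangle .$$

Replacing $b_t$ by $\beta_j$ on the right costs $P_l\sqrt{\epsilon_j}$. The minibatch can then be averaged out, since it is independent of $(\beta_j,\theta_j,Y_t)$. Replacing $\theta_j$ by $\theta_l$ costs $P_l\vartheta$. Strong monotonicity now yields

$$\frac d{dt}\mathbb E\|b_t-Y_t\|^2\le-c\,\mathbb E\|b_t-Y_t\|^2+P_l\big(k^{-\alpha_0/2}+\vartheta\big).$$

Thus $\beta_i$ is within mean square distance $P_l(e^{-c/\vartheta}+k^{-\alpha_0/2}+\vartheta)$ of a sample from $\pi_{\theta_l}$, and this sample is independent of $\mathcal B_i$.

The targets for $w$ and $\sigma$ are Lipschitz in $(\beta,r,\delta,\sigma)$, with constants that grow polynomially in $\beta$. The other components of $e_i$ vanish. Replace $\beta_{i+1}$ by $\beta_i$, then $\beta_i$ by that sample, and $\theta_i$ by $\theta_l$. This gives

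$$\big\|\mathbb E[e_i\mid\mathcal F_{i-J}]\big\|\le P_l\,k^{-c}.$$

The variables $e_i-\mathbb E[e_i\mid\mathcal F_{i-J}]$ are martingale differences along each residue class modulo $J+1$. By the Burkholder and Cauchy–Schwarz inequalities, their contribution to $\Delta_k$ has $L^q$ norm at most

$$C_q\Big((J+1)\sum_i\omega_i^2\Big)^{1/2}\le C_q\sqrt\vartheta .$$

The first $J$ terms of the window contribute at most $C_q\vartheta$. This proves the moment bound. Borel–Cantelli with large $q$ gives the last statement. ∎

### C.2 Proof of Corollary 1

Choose a compact neighborhood $W'$ of $\mathcal M$ in its basin of attraction. Choose a smaller compact neighborhood $W$ whose forward orbit stays in a compact subset of the interior of $W'$. After some fixed time, the flow keeps $W$ in a compact subset of the interior of $W$. In Lemma 5, take intervals whose interiors contain the values of $\sigma$ and $\delta$ on $W'$.

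By Gronwall's inequality there is $\eta_0>0$ with the following property. If $\theta_{k_0}\in W$ and $\Delta_k,\omega_k\le\eta_0$ for all $k\ge k_0$, then the iterates return to $W$ at bounded time intervals and never leave $W'$. In particular, the projections are never active.

By Lemma 5 with large $q$, this condition fails with probability at most $C_R/k_0$. When it holds, (F4) applies. The limit set is a compact invariant subset of the basin, so it lies in $\mathcal M$.

Now let $\sigma$ and $\delta$ be fixed, and take any initial state. Let $\theta^*(t)$ be an orbit in $\mathcal M$. By the intermediate value theorem and compactness, there are bounded vectors $\beta^*(t)$ with

$$G(\beta^*_j(t))=\mathbb E_{\theta^*(t)}G(\beta_j).$$

Put $t_k=\sum_{i=k_0}^{k-1}\omega_i$, and suppose that $\beta_{k+1}=\beta^*(t_k)$ at every step. Then

$$w_{k+1}-w^*(t_{k+1})=(1-\omega_k)\big(w_k-w^*(t_k)\big)+O(\omega_k^2),$$

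so this difference tends to zero. The same argument then applies to $r$.

The Gaussian noise has full support, so every finite part of this input is approximated with positive probability. Hence, for a fixed $R$ and every large $k_1$, the event $\{\theta_{k_1}\in W,\ \|\beta_{k_1}\|\le R\}$ has positive probability. Restarting at $k_1>C_R$ completes the proof. ∎

### C.3 Proof of Theorem 3

After rescaling, we may take $\chi(t)=t$ and $\sigma=1$. The variable $\delta$ stays in a compact subinterval of $(0,1)$, so Lemma 5 applies without projections.

The means $\mathbb E_{\theta_k}\ell(\beta_j)$ are bounded. Summation by parts, over a window in which $\sum\omega_i\in[1/2,1]$, gives

$$\|w_{\rm end}\|\le e^{-1/2}\|w_k\|+C+2\Delta_k ,$$

and the same bound without the factor $e^{-1/2}$ holds inside the window. Thus $w_k$ is almost surely bounded, and $\theta_k$ stays in a compact subset of the state space.

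If $\delta$ is learned, then $\delta_k-\tilde\delta(r_k)$ is multiplied by $1-\omega_k$ at each step, because $\tilde\delta$ is affine. The limit set therefore lies in $\{\delta=\tilde\delta(r)\}$.

Let $\mathcal H(x)=x\log x+(1-x)\log(1-x)$, and define

$$\Phi(r)=\frac1\tau\log\int e^{-\tau U_\theta}\,d\beta+\ell(0;1,\tfrac12)\sum_jr_j+(a+b+p-2)\,\mathcal H(\tilde\delta(r)).$$

If $\delta$ is fixed, replace the last term by $\operatorname{logit}(\delta)\sum_jr_j$. On the limit set, the mean field is

$$\dot w=\nabla\Phi(r)-w,\qquad\dot r=S(w)-r .$$

The function $\Phi$ is smooth and strictly convex on $[0,1]^p$. Indeed, the Hessian of its first term is $\tau$ times the covariance matrix of the variables $\ell(\beta_j)$, which is positive definite, and the other terms are convex. Hence

$$\Phi^*(w)=\max_{r\in[0,1]^p}\{r\cdot w-\Phi(r)\}$$

is $C^1$, and its gradient is the unique maximizer $r^*$.

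The system resembles best-response dynamics in a potential game (cf. Hofbauer and Sandholm, 2002), which suggests the function

$$\mathcal E(w,r)=\Phi^*(w)+\sum_j\mathcal H(r_j)-r\cdot w .$$

The optimality condition for $r^*$ is $(r^*-r)\cdot(\nabla\Phi(r^*)-w)\le0$. It gives

$$\dot{\mathcal E}\le-(r^*-r)\cdot\big(\nabla\Phi(r^*)-\nabla\Phi(r)\big)-(\operatorname{logit}r-w)\cdot\big(r-S(w)\big)\le0 .$$

Equality requires $r=r^*$ and $r=S(w)$. Since $r$ is interior, this means $w=\nabla\Phi(r)=\operatorname{logit}r$. These are exactly the equilibria, and they correspond to the critical points of the free energy

$$\sum_j\mathcal H(r_j)-\Phi(r).\tag{9}$$

At an equilibrium, $\mathcal E$ equals (9). By Sard's theorem, its equilibrium values form a set with empty interior. Fact (F4) shows that the limit set consists of equilibria. ∎
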